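# A Short Regret Analysis for Joint Path and Beam Selection in Multihop MmWave Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A packet crossing a multihop mmWave network needs a route and a beam for every hop. Zhao, Zhang, Li, Li and Guo proposed the CULCB-JPBS algorithm to learn both, and stated a logarithmic regret bound in which the number of beams does not appear. We give a short proof of this bound whose only imported result is Hoeffding's lemma. One inequality controls wrong paths and wrong beams together, and Cauchy–Schwarz sums it over time. The argument also improves the coefficient of $\log T$. The original confidence radius has to be corrected: we show that it can give linear regret, and that on the same example our radius is minimal up to an absolute factor.**

## I. Introduction

Self-backhauled mmWave networks relay traffic over several directional links. The cost of a link depends on its beam and must be learned from the traffic itself. Since codebooks are large, it is expensive to learn every beam separately. However, the expected cost is often unimodal in the beam index, so a line search can locate the best beam.

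Zhao et al. [1] built CULCB-JPBS on this observation. It chooses paths by lower confidence bounds (LCBs) and runs a golden section search on each link. In the notation of Sec. III, their main result [1, Theorem 2] is that, for $T\ge3$,

$$
\mathbb E[\mathrm{Regret}(T)]\le O\left(\frac{\Delta_{\max}E\,(D_H/D_L)^2L^2\log T}{\Delta_{\min}^2}+\frac{D_HL\log T}{D_L^2}\right).\tag{1}
$$

Their argument is the only one for (1) that we know of. It treats wrong paths with auxiliary counters, and treats wrong beams on the right path by regrouping the combinatorial arms. It also imports two results about the line search from [2], a confidence bound and a regret theorem.

We replace all of this with one estimate: the $n$-th beam used on a link is within $O(1/\sqrt n)$ of that link's best cost. Our contributions are the following.

(1) We give a self-contained proof of (1), with an absolute constant, for every $T\ge3$ (Theorem 1). It includes the analysis of the line search and the cost of initialization. The second term of (1) turns out to be unnecessary.

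(2) We show that (1) is false with the confidence radius printed in [1] (Theorem 2). Theorem 1 therefore uses a corrected radius. It has a larger numerical constant, it uses $\log T$ as the proof in [1] does, and it accounts for the initialization samples. Each of these changes is necessary.

(3) The analysis in [1] uses a concentration inequality for bounded costs, although the motivating costs are geometric delays. We cover these as well, at the price of a slightly longer initialization (Corollary 1).

## II. Related Work

### A. Unimodal Bandit

Golden section search is due to Kiefer [3]. Yu and Mannor [4] analyzed a noisy version with stages of geometrically increasing length. Zhao, Zhang and Li [2] adapted it to discrete arms and combined it with a UCB rule over clusters. Our argument that the search retains the optimum is the standard one from this line of work.

Liu et al. [5] showed that several elimination algorithms bound the suboptimality of every individual play, which they call a uniform last-iterate guarantee. Our key estimate is a finite-horizon guarantee of this kind for golden section search.

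### B. Combinatorial Bandit

Gai et al. [6] gave the counter-based analysis that [1] follows. Kveton et al. [7] obtained the tight gap-dependent rate for combinatorial UCB using a cascade of events, and Wang and Chen [8] obtained it by reverse amortization.

We instead bound the regret by a multiple of its own square root. This self-bounding device is well known; see Wei and Luo [9] and, for semi-bandits, Zimmert et al. [10].

### C. Combining Bandit Algorithms

Arora et al. [11] and Cutkosky et al. [12] run UCB over base learners, widening each confidence interval by the learner's average regret bound. CULCB-JPBS has the same design, with several learners active in each round. Those analyses start from cumulative guarantees. Starting from a guarantee for each play is what lets us handle paths and beams at once.

## III. System Model and Problem Formulation

### A. System Model

The network has $E$ directed links, each lying on some path from the source to the destination. Paths have at most $L$ links, and each link has beams $1,\dots,B$, where $B\ge2$.

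In round $t$, beam $b$ of link $l$ has cost $X_{l,b}(t)\in[0,1]$ with mean $\theta_{l,b}$. The cost vectors are i.i.d. across rounds, with arbitrary dependence within a round. The unit range is implicit in the use of Hoeffding's inequality in [1, Lemma 2]. The two assumptions of [1] are as follows.

**Assumption 1.** *[Unimodality] For each link $l$, the sequence $\theta_{l,b}$ decreases up to a beam $b_l^*$ and increases after it.*

**Assumption 2.** *[Bounded differences] There are known constants with $0<D_L\le|\theta_{l,b+1}-\theta_{l,b}|\le D_H$ for all $l$ and all $b<B$.*

Write $\nu_l=\theta_{l,b_l^*}$, and let $f_l$ be the piecewise linear interpolation of $b\mapsto\theta_{l,b}$ on $[1,B]$. One of the two end beams is at distance at least $(B-1)/2\ge B/4$ from $b_l^*$, so

$$
BD_L/4\le\max_b\theta_{l,b}-\nu_l\le1.\tag{2}
$$

### B. Problem Formulation

An arm is a path together with one beam on each of its links. The learner plays one arm per round and observes the cost of each link used. The mean cost of an arm is the sum of its $\theta_{l,b}$, and its gap is the excess of this sum over the optimal value $\mu^*$.

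Let $\Delta_t$ be the gap of the arm played in round $t$, so that $\mathrm{Regret}(T)=\sum_{t\le T}\Delta_t$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps. We abbreviate

$$
\rho=D_H/D_L,\qquad \Lambda=\log(8T),\qquad \phi=(1+\sqrt5)/2 .
$$

## IV. Regret of Joint Path and Beam Selection

### A. The CULCB-JPBS Algorithm

*Initialization.* The first $T_0=BE$ rounds try every link–beam pair, on routes fixed in advance. Let $m_l\ge1$ be the number of samples recorded for link $l$. A round may record only its target pair or its whole route. In both cases $\sum_lm_l\le LT_0$.

*Path selection.* Let $M_l(t)$ and $\hat\nu_l(t)$ be the number and the average of the samples of link $l$ before round $t$. For $t>T_0$, the path $P_t$ minimizes the sum of the indices

$$
\underline\nu_l(t)=\hat\nu_l(t)-\frac{\kappa_l}{\sqrt{M_l(t)}}.
$$

The pseudocode in [1] takes $\kappa_l=(\sqrt2+\rho)\sqrt{\log t}$, and its proof takes $\kappa_l=(\sqrt2+\rho)\sqrt{\log T}$. Our choice is given in Theorem 1.

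*Beam selection.* Each link keeps an interval, initially $[1,B]$, and advances its search only when it is used. In stage $s=1,2,\dots$, the interval $[a,a+w_s]$ has length $w_s=(B-1)\phi^{1-s}$.

1. If the interval contains only one beam, commit to that beam for all remaining rounds.
2. Otherwise, query the points
$$(x_1,x_2,x_3,x_4)=(a,\ a+\phi^{-2}w_s,\ a+\phi^{-1}w_s,\ a+w_s)$$
in rotation, $n_s=\lceil2\Lambda/\epsilon_s^2\rceil$ times each. A query at $x$ plays beam $\lfloor x\rfloor$ or $\lceil x\rceil$ at random, with mean $x$. Its expected cost is thus $f_l(x)$.
3. Keep $[x_1,x_3]$ if the lowest average of this stage is at $x_1$ or $x_2$. Otherwise keep $[x_2,x_4]$.

The precision schedule $(\epsilon_s)$ is an unspecified input in [1]. We take a geometric schedule of the kind used in [2], [4]:

$$
\epsilon_s=\phi^{-4}D_Lw_s .
$$

We also start the interval at beam 1, since the interpolation in [1] refers to an undefined beam 0.

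### B. Regret Guarantee

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $T\ge3$. Put*

$$c_l=\sqrt{m_l+61^2\rho^2\Lambda}.$$

*If $\kappa_l\ge3c_l$ for every link, then*

$$
\mathbb E[\mathrm{Regret}(T)]\le(T_0+E)\Delta_{\max}+\frac{16L}{\Delta_{\min}}\sum_l\kappa_l^2.\tag{3}
$$

*In particular, $\kappa_l=3c_l$ gives, with an absolute implied constant,*

$$
\mathbb E[\mathrm{Regret}(T)]=O\left(\frac{\Delta_{\max}E\rho^2L^2\log T}{\Delta_{\min}^2}\right),\tag{4}
$$

*and hence (1).*

**Proof outline for Theorem 1:** We work on a single concentration event.

(1) A search interval of length $w$ is left within $O(\Lambda/(D_Lw)^2)$ queries of the start of the search, and its beams have excess cost $O(D_Hw)$. Hence the $n$-th sample of link $l$ has excess mean cost at most $c_l/\sqrt n$.

(2) Averaging this estimate shows that the indices are valid LCBs. Applying it to the current beams then gives $\Delta_t\le\sum_{l\in P_t}2\kappa_l/\sqrt{M_l(t)}$.

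(3) Cauchy–Schwarz over the suboptimal rounds gives (3).

Appendix VIII-A contains the full proof.

**Remark:** Once $\rho^2\log T\ge m_l$, the coefficient $3c_l$ is within an absolute factor of the one analyzed in [1]. With $\kappa_l=3c_l$, the coefficient of $\log T$ in (3) is $O(EL\rho^2/\Delta_{\min})$. This improves on the first term of (1) by a factor of $L\Delta_{\max}/\Delta_{\min}$.

## V. Evaluation of the Confidence Radius

This section explains why the radius must be corrected. It is not used in the proof of Theorem 1.

### A. Setup

Take $B\ge5$, $\rho\ge8$, and two parallel links from the source to the destination, with deterministic costs

$$
\theta_{1,b}=\frac{b-1}{B-1},\qquad \theta_{2,b}=\frac18+\frac{\theta_{1,b}}{\rho}.
$$

Both assumptions hold with $D_H=1/(B-1)$ and $D_L=D_H/\rho$. Here $m_1=m_2=B$.

**Theorem 2.** *Run the algorithm on this network with any precision schedule and any nonnegative coefficients $\kappa_l(t)$, which may vary with $t$. Let $N$ be either $B$ or $B+4n_1$, and let $\tau\le T$. If $\kappa_1(t)<\sqrt N/8$ for all $t\le\tau$, then $\mathrm{Regret}(T)\ge(\tau-N)/8$ with probability one.*

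The proof is in Appendix VIII-B.

### B. Results

*1) The printed radius can give linear regret.* With our schedule, $4n_1\ge8\phi^8\rho^2\Lambda>375\rho^2\Lambda$. For $N=B+4n_1$, this gives

$$\sqrt N/8>2\rho\sqrt\Lambda>(\sqrt2+\rho)\sqrt{\log T}.$$

Both coefficients in [1] therefore incur regret at least $T/8-O(\log T)$ on a fixed instance. So does every coefficient below $\frac18\sqrt{m_1+375\rho^2\Lambda}$. The value $3c_1$ exceeds this threshold by a factor of less than 76.

*2) The horizon must enter the radius.* For any fixed $C$, the coefficient $C\sqrt{\log t}$ stays below the same threshold until $t=T^\alpha$, for some $\alpha>0$. The regret is then at least polynomial in $T$.

*3) Another schedule does not rescue the printed radius.* Take $N=B$, $\rho=8$ and $T=\lfloor e^{B/6400}\rfloor$, with $B$ large. Then $(\sqrt2+8)\sqrt{\log T}<\sqrt B/8$. The regret is exponential in $B$, whereas the right side of (1) is $O(B^3)$. In this case link 1 is never used after initialization, so the details of the line search play no role.

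## VI. Discussions

### A. Extension to Geometric Delays

**Corollary 1.** *Suppose that the costs are geometric delays whose means satisfy Assumptions 1 and 2 and are at most a known constant $C$. Divide the costs, $D_L$ and $D_H$ by $8C$, add $\lceil\Lambda\rceil$ initialization rounds for each link, and take $\kappa_l=3c_l$. Then (4) holds in the original units, with implied constant $O(C^2)$.*

Only the concentration step changes; see Appendix VIII-D.

### B. Other Applications

The proof of Theorem 1 never uses the fact that the feasible sets are paths. It applies to matchings, spanning trees, or any other family of sets of at most $L$ items, when each item has a unimodal tuning parameter.

## VII. Conclusion and Future Work

With a corrected confidence radius, the regret bound for CULCB-JPBS follows from an estimate on each play of the line search, optimism, and Cauchy–Schwarz. We have not optimized the numerical constants. It would be useful to reduce them, and to obtain a similar guarantee without knowing $T$ or $D_L$.

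## VIII. Appendix

### A. Proof of Theorem 1

Every sample of link $l$ has a query point $x$ determined by the past. During initialization and after commitment, $x$ is the beam itself. The *error* of a sample is its cost minus $f_l(x)$.

A *block* of a link consists either of its first $n$ samples, for some $n$, or of its $n_s$ samples at one point in one stage $s$. Let $\mathcal G$ be the event that every completed block has average error at most $\sqrt{\Lambda/n}$ in absolute value, where $n$ is the block's size. At most $T$ blocks of each kind fit in a link's first $T$ samples. By Hoeffding's bound (Lemma 1 below),

$$\Pr(\mathcal G^c)\le2ET\cdot2e^{-2\Lambda}\le E/T.$$

Initialization and $\mathcal G^c$ therefore contribute at most $(T_0+E)\Delta_{\max}$ to the expected regret. Assume $\mathcal G$ from now on.

**Step 1: Every sample is nearly optimal.** We claim that the query point $x$ and the beam $b$ of the $n$-th sample of link $l$ satisfy

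$$
g:=\max\{f_l(x),\theta_{l,b}\}-\nu_l\le\frac{c_l}{\sqrt n}.\tag{5}
$$

First, the search never discards $b_l^*$. Indeed, if $b_l^*>x_3$ in stage $s$, then

$$f_l(x_1)\ge f_l(x_2)\ge f_l(x_3)+D_L\phi^{-3}w_s=f_l(x_3)+\phi\epsilon_s .$$

Each stage average is accurate to within $\epsilon_s/\sqrt2$, and $\sqrt2<\phi$. So $x_3$ beats both $x_1$ and $x_2$, and $[x_2,x_4]$ is kept. The case $b_l^*<x_2$ is symmetric, and $[x_2,x_3]$ is always kept.

Thus $g=0$ after commitment. During initialization, $ng^2\le m_l$ because $g\le1$.

During stage $s$, the interval contains $x$ and $b_l^*$. It also contains two beams, so $w_s\ge1$. Hence

$$
g\le D_H(w_s+1)\le2D_Hw_s=2\phi^4\rho\,\epsilon_s .
$$

By (2), every $\epsilon_r$ is less than 1, so $n_r\le3\Lambda/\epsilon_r^2$. Consequently,

$$
n-m_l\le4\sum_{r\le s}n_r\le\frac{12\Lambda}{\epsilon_s^2}\sum_{j\ge0}\phi^{-2j}=\frac{12\phi\Lambda}{\epsilon_s^2}.
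$$

Combining these bounds with $g\le1$ gives $ng^2\le m_l+48\phi^9\rho^2\Lambda\le c_l^2$, which is (5).

**Step 2: One inequality for each round.** Fix $t>T_0$ and write $M=M_l(t)$. Average (5) over the first $M$ samples, using $\sum_{n\le M}n^{-1/2}\le2\sqrt M$. Since $f_l\ge\nu_l$ and the average error is at most $\sqrt{\Lambda/M}\le c_l/\sqrt M$ in absolute value,

$$
-\frac{c_l}{\sqrt M}\le\hat\nu_l(t)-\nu_l\le\frac{3c_l}{\sqrt M}.\tag{6}
$$

The upper bound gives $\underline\nu_l(t)\le\nu_l$ for every link. Comparing $P_t$ with an optimal path, we obtain $\sum_{l\in P_t}\underline\nu_l(t)\le\mu^*$.

Let $b_l(t)$ be the beam now played on $l\in P_t$. By (5) and the lower bound in (6),

$$
\Delta_t\le\sum_{l\in P_t}\bigl(\theta_{l,b_l(t)}-\underline\nu_l(t)\bigr)
\le\sum_{l\in P_t}\frac{2c_l+\kappa_l}{\sqrt{M_l(t)}}
\le\sum_{l\in P_t}\frac{2\kappa_l}{\sqrt{M_l(t)}}.\tag{7}
$$

**Step 3: Summation.** Let $R$ be the regret after initialization. Suppose that $K$ of those rounds are suboptimal, and that $K_l$ of these $K$ rounds use link $l$. Then

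$$\sum_lK_l\le LK\le LR/\Delta_{\min}.$$

In the $K_l$ rounds that use $l$, the counts $M_l(t)$ are distinct positive integers. Summing (7) over the suboptimal rounds and applying Cauchy–Schwarz gives

$$
R\le4\sum_l\kappa_l\sqrt{K_l}\le4\sqrt{\sum_l\kappa_l^2}\,\sqrt{\frac{LR}{\Delta_{\min}}}.
$$

Thus $R\le16L\sum_l\kappa_l^2/\Delta_{\min}$, which proves (3).

**From (3) to (4).** For $\kappa_l=3c_l$, the bound $\sum_lm_l\le LT_0$ shows that the right side of (3) is

$$
O\left(T_0\Delta_{\max}+\frac{L^2T_0}{\Delta_{\min}}+\frac{EL\rho^2\Lambda}{\Delta_{\min}}\right).\tag{8}
$$

Moving one beam of an optimal arm to a neighbor shows that $\Delta_{\min}\le\min\{1,D_H\}$. Moving it to the worst beam and using (2) shows that $BD_L\le4\min\{1,\Delta_{\max}\}$. Therefore

$$
T_0=BE\le\frac{4E\rho}{\Delta_{\min}}\min\{1,\Delta_{\max}\}.
$$

Bound the minimum by $1$ in the first term of (8), and by $\Delta_{\max}$ in the second. Since $\Delta_{\min}\le1\le\rho$ and $\Delta_{\min}\le\Delta_{\max}$, all three terms are $O(\Delta_{\max}E\rho^2L^2\Lambda/\Delta_{\min}^2)$. Finally, $\Lambda\le3\log T$ for $T\ge3$. ∎

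### B. Proof of Theorem 2

The optimal cost is 0, and all costs of link 2 lie in $[1/8,1/4]$. So each use of link 2 adds at least $1/8$ to the regret, and its index never exceeds $1/4$.

The $B$ initialization samples of link 1 average $1/2$. The values of $f_1$ at the four points of stage 1 also average $1/2$. Rounding affects only the two interior points, each by at most $1/(B-1)\le1/4$. For either choice of $N$, the first $N$ samples of link 1 therefore average at least $3/8$.

If $M_1(t)=N$ and $t\le\tau$, the index of link 1 exceeds $3/8-1/8=1/4$, so it is not selected. Hence link 2 is used in at least $\tau-N$ of the first $\tau$ rounds. ∎

### C. Useful Facts

Hoeffding's lemma [13] states that, for a random variable $X\in[0,1]$ and any real $\lambda$,

$$
\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}.\tag{9}
$$

We use the following standard consequence.

**Lemma 1.** *For a fixed block of size $n$, the probability that it is completed by round $T$ with absolute average error greater than $\sqrt{\Lambda/n}$ is at most $2e^{-2\Lambda}$.*

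*Proof.* Let $N_t$ be the number of samples of the block seen by round $t$, and let $S_t$ be the sum of their errors. Whether a round contributes to the block is determined before its beams are rounded and its costs are drawn. By (9), $\exp(\lambda S_t-\lambda^2N_t/8)$ is a supermartingale starting at 1. On the event in question, its value at time $T$ exceeds $e^{2\Lambda}$ for one of $\lambda=\pm4\sqrt{\Lambda/n}$. Markov's inequality finishes the proof. ∎

### D. Proof of Corollary 1

A geometric variable $Y$ with mean $1/p\le C$ satisfies

$$\mathbb EY^k\le\mathbb E[Y(Y+1)\cdots(Y+k-1)]=k!/p^k.$$

So $X=Y/(8C)$ has $\mathbb EX^k\le k!\,8^{-k}$, as does any mixture of such variables. For $|\lambda|\le4$, it follows that

$$
\mathbb Ee^{\lambda X}\le1+\lambda\mathbb EX+\sum_{k\ge2}(|\lambda|/8)^k\le e^{\lambda\mathbb EX+\lambda^2/32}.
$$

Thus (9) holds for $|\lambda|\le4$, and Lemma 1 holds for blocks of size at least $\Lambda$.

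Define $\mathcal G$ using only these blocks. Steps 1–3 need no others, because $n_s\ge\Lambda$ and now $M_l(t)\ge m_l\ge\Lambda$. Outside Lemma 1, the proof uses boundedness only for the means, and the rescaled means lie in $[0,1]$.

Hence (8) holds with $T_0=BE+E\lceil\Lambda\rceil$. The new terms are $O(E\Lambda\Delta_{\max}+EL^2\Lambda/\Delta_{\min})$, and both are absorbed in (4). Undoing the rescaling multiplies the constant in (4) by $(8C)^2$. ∎
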